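# THE VALUE OF COMMON RANDOM NUMBERS IN METAMODELING AND STOCHASTIC CONTROL WITH A SMOOTH OBSERVED STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel Monte Carlo (MLMC) metamodeling relies on common random numbers (CRN). We determine how many simulation runs CRN can save when the output is a known $\zeta$-Hölder function of an observed, bounded state with $r$ bounded derivatives in $d$ parameters. Up to logarithms, uniform error $\varepsilon$ costs $\varepsilon^{-\max\{2,\,d/(\zeta r)\}}$ runs with CRN and $\varepsilon^{-\max\{2+d/r,\,d/\zeta\}}$ runs without. The lower bounds cover all sequential designs. The same rates govern discounted stochastic control with finitely many actions, known Hölder rewards, and smooth dynamics satisfying a stability condition. For Lipschitz rewards and $r>d/2$, order $\varepsilon^{-2}$ runs therefore suffice with CRN, while at least order $\varepsilon^{-d}$ are needed without. We also find both exponents for the mean integrated squared error, where they differ by at most two.

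## 1 INTRODUCTION

A simulation analyst can replay the same randomness at different inputs. How much this helps is an old question (Glasserman and Yao 1992), and in metamodeling the answer depends on the method. CRN can harm prediction by stochastic kriging (Chen, Ankenman, and Nelson 2012), yet it is the basis of multilevel parametric integration (Heinrich and Sindambiwe 1999; Heinrich 2023).

Rosenbaum and Staum (2013) adapted the multilevel method to outputs $f(X(\theta,\omega))$, with a $\zeta$-Hölder payoff $f$ and a state $X$ that is Lipschitz in $\theta\in\mathbb R^d$; see also Rosenbaum and Staum (2017). Their method lowers the cost bound from $\varepsilon^{-2-d/\zeta}$ to about $\varepsilon^{-\max\{2,d/\zeta\}}$. This saving is at most $\varepsilon^{-2}$, the number of replications at one design point, and the exponent still grows with $d$. It is also a comparison of two upper bounds, so it does not tell us what CRN is worth.

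The question matters equally in stochastic control, where each step of value iteration is a metamodeling problem of this form. Here $X$ is the next state and $f$ is the value function, which has kinks even when the dynamics are smooth. Fixed random numbers are used in policy search (Ng and Jordan 2000), but the minimax theory known to us assumes independent runs. The rate is about $\varepsilon^{-2-d}$ for Lipschitz problems and improves when the Bellman operator yields smooth functions (Shah and Xie 2018; Maran et al. 2024). Belomestny (2026) studies the different problem of estimating the value at one state.

We find the optimal cost with and without CRN, assuming that $f$ is known and that each run reports a bounded state with $r$ bounded derivatives. The exponents of $1/\varepsilon$ are as follows.

| Goal | With CRN | Independent runs |
|---|---|---|
| Uniform error, or the control problem of Section 5 | $\max\{2,\frac{d}{\zeta r}\}$ | $\max\{2+\frac dr,\frac d\zeta\}$ |
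| Root mean integrated squared error | $\max\{2,\frac{d}{\zeta r}\}$ | $\max\{2+\frac dr,\frac{d}{\zeta r},\frac{2d(2r-1)}{2\zeta r+d(r-1)}\}$ |

The gap in the first row can be arbitrarily large. Enough smoothness removes the dimension from the exponent with CRN, while no amount of smoothness does so without it. The gap can also be zero: for $r=1$ and $d/\zeta\ge d+2$, independent runs achieve the exponent of MLMC.

For $r=1$, the CRN upper bound is essentially that of Rosenbaum and Staum, and $2+d/r$ is the regression exponent of Stone (1982). We have not found the other regimes, or the resulting complexity of control, in earlier work. We count only simulation runs. The arithmetic needed to process them can be much larger.

Section 2 describes the model. Section 3 constructs three multilevel estimators, and Section 4 proves that their exponents are optimal. Section 5 treats stochastic control. Section 6 gives a call option example in which the gap is exponential in the dimension.

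## 2 SETTING

Let $\Theta=[0,1]^d$, and let $\|\cdot\|$ be the maximum norm. A simulator is a measurable map $X:\Theta\times\Omega\to[0,1]^m$, where $\Omega$ is a probability space. The response surface is
$$\mu(\theta)=\mathbb E[f(X(\theta))].$$
Fix $\zeta\in(0,1]$, an integer $r\ge1$ and $B>0$. We assume
$$|f(x)-f(x')|\le\|x-x'\|^\zeta, \tag{1}$$
$$\|\partial_\theta^\alpha X(\theta,\omega)\|\le B\qquad\text{for }1\le|\alpha|\le r\text{ and all }\omega. \tag{2}$$
Derivatives of order $r$ are understood as almost-everywhere derivatives of Lipschitz derivatives of order $r-1$. Thus $r=1$ means a Lipschitz state. The state need not have a density. We subtract a constant so that $f(0)=0$, and extend $f$ to $\mathbb R^m$ by projecting onto the cube. Then $|f|\le1$ and (1) still holds.

Let $\omega_1,\omega_2,\dots$ be independent random number streams. A *run* selects $\theta$ and $i$ and returns $X(\theta,\omega_i)$. A procedure knows $f$ and the constants above, but learns about $X$ only through runs. It may randomize and may base each run on earlier results. A *CRN procedure* may reuse streams. An *independent procedure* uses each stream at most once.

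We use two figures of merit, the uniform error and the mean integrated squared error (MISE). The targets are
$$\mathbb P\big(\|\hat\mu-\mu\|_\infty\le\varepsilon\big)\ge\tfrac34
\qquad\text{and}\qquad
\mathbb E\int_\Theta(\hat\mu-\mu)^2\,d\theta\le\varepsilon^2 .$$
Let $n_\infty^{\rm crn}(\varepsilon)$ be the least $n$ such that, for each $f$ satisfying (1), some CRN procedure with at most $n$ runs meets the first target for every $X$ satisfying (2). Define $n_\infty^{\rm ind}$ for independent procedures, and $n_2^{\rm crn},n_2^{\rm ind}$ for the second target, in the same way.

Except in Section 6, constants $c,C$ and the constants implicit in $\asymp$ may depend on the fixed parameters, including $d$. They do not depend on $f$, $X$ or $\varepsilon$. We take $\varepsilon$ small.

**Example 1** Let $d=r=10$, and let $f$ be Lipschitz, as is a shortage cost or an option payoff. The response surface need not be differentiable. The bounds of Rosenbaum and Staum (2013) are $\mathscr O(\varepsilon^{-12})$ for standard Monte Carlo and $\mathscr O(\varepsilon^{-10})$ for MLMC. Section 4 gives the optimal costs for this class.

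## 3 MULTILEVEL METHODS

For $1/h\in\mathbb N$, divide $\Theta$ into cubes of side $h$. Let $I_h$ be tensor-product Lagrange interpolation of degree $r$ at equally spaced nodes in each cube. It uses $\mathscr O(h^{-d})$ nodes, produces continuous functions, and satisfies the standard bounds
$$\|I_hg\|_\infty\le C\max_{\rm nodes}|g|,\qquad
\|g-I_hg\|_\infty\le Ch^r\max_{|\alpha|=r}\|\partial^\alpha g\|_\infty,\qquad
\operatorname{Lip}(I_hg)\le C\operatorname{Lip}(g). \tag{3}$$
It suffices to obtain expected uniform error, or root MISE, at most $C\varepsilon$. We then rescale $\varepsilon$ and, for the first target, use Markov's inequality.

**Levels in the state, with CRN.** We interpolate the state and apply the payoff afterward. Put
$$Y_\ell(\theta,\omega)=f\big((I_{2^{-\ell}}X)(\theta,\omega)\big),\qquad D_\ell=Y_\ell-Y_{\ell-1},\qquad Y_{-1}=0.$$
Let $\bar D_\ell$ be the average of $D_\ell$ over $M_\ell$ new streams. The estimator is $\hat\mu=\sum_{\ell=0}^L\bar D_\ell$, where $2^{-\zeta rL}\asymp\varepsilon$. By (1)–(3), its bias is at most $C\varepsilon$. With $\Lambda=2^{-\zeta r\ell}$, the same bounds give
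$$|D_\ell|\le C\Lambda,\qquad |D_\ell(\theta)-D_\ell(\theta')|\le C\min\{\Lambda,\|\theta-\theta'\|^\zeta\}.$$

By Hoeffding's lemma, $\sqrt{M_\ell}(\bar D_\ell-\mathbb ED_\ell)$ has sub-Gaussian increments in the metric on the right. Dudley's inequality bounds the expected oscillation of such a process by a constant times the integral of the square root of its log covering number (Boucheron, Lugosi, and Massart 2013, Chapter 13). Hence
$$\mathbb E\|\bar D_\ell-\mathbb ED_\ell\|_\infty
\le\frac{C}{\sqrt{M_\ell}}\int_0^\Lambda\sqrt{1+\log(1/u)}\,du
\le C\,2^{-\zeta r\ell}\sqrt{\frac{\ell+1}{M_\ell}}. \tag{4}$$

Set $w_\ell=(\ell+1)^{-2}$ if $d\le2\zeta r$, and $w_\ell=(L-\ell+1)^{-2}$ otherwise. Choose
$$M_\ell=\big\lceil(\ell+1)2^{-2\zeta r\ell}(w_\ell\varepsilon)^{-2}\big\rceil.$$
The errors (4) sum to at most $C\varepsilon$. The number of runs is at most
$$C\sum_{\ell=0}^L2^{d\ell}M_\ell=
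\begin{cases}\mathscr O(\varepsilon^{-2}),&d<2\zeta r,\\
\mathscr O\big(\varepsilon^{-d/(\zeta r)}\log(1/\varepsilon)\big),&d>2\zeta r.\end{cases} \tag{5}$$
At equality it is at most $\varepsilon^{-2}$ times a power of $\log(1/\varepsilon)$.

**Levels in the payoff, with independent runs.** Without CRN, no sample path can be interpolated. We instead split the payoff into pieces, of which the rougher ones have smaller variance.

Let $\varphi_\delta$ be a smooth, compactly supported mollifier of width $\delta$, and let $\delta_j=2^{-j}$. Put $g_0=f*\varphi_1$ and $g_j=f*(\varphi_{\delta_j}-\varphi_{\delta_{j-1}})$. For $j\ge1$ the kernel and all its derivatives have integral zero. Thus (1), together with $|f|\le1$ for $j=0$, gives
$$\|\partial^\alpha g_j\|_\infty\le C_\alpha\delta_j^{\zeta-|\alpha|}\qquad\text{for all }\alpha. \tag{6}$$
Let $J$ be the largest index with $\delta_J^\zeta\ge\varepsilon$, and put $\mu_j(\theta)=\mathbb E[g_j(X(\theta))]$. Then $\|\mu-\sum_{j\le J}\mu_j\|_\infty\le C\varepsilon$. By the chain rule and (3),
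$$\|\mu_j-I_h\mu_j\|_\infty\le C\delta_j^\zeta(h/\delta_j)^r.$$

Set $w_j=(j+1)^{-2}$ if $d/\zeta\le2+d/r$, and $w_j=(J-j+1)^{-2}$ otherwise. Choose
$$\rho_j=\frac{\delta_j^\zeta}{w_j\varepsilon},\qquad
\frac1{h_j}=\big\lceil\rho_j^{1/r}/\delta_j\big\rceil,\qquad
M_j=\big\lceil\rho_j^2\log(1/\varepsilon)\big\rceil.$$
Estimate $\mu_j$ by averaging $M_j$ independent values of $g_j(X)$ at each node of $I_{h_j}$ and interpolating. The bias is at most $Cw_j\varepsilon$. The number of nodes is polynomial in $1/\varepsilon$, so Hoeffding's inequality bounds the expected largest sampling error by $Cw_j\varepsilon$ too.

The sum of these estimates has expected uniform error at most $C\varepsilon$. Its cost is at most
$$C\log(1/\varepsilon)\sum_{j=0}^J\delta_j^{-d}\rho_j^{2+d/r}
=\mathscr O\big(\varepsilon^{-\max\{2+d/r,\,d/\zeta\}}\log(1/\varepsilon)\big) \tag{7}$$
when $d/\zeta\ne2+d/r$, because the terms are geometric apart from the weights. At equality a further power of the logarithm appears.

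**Independent runs and MISE.** For MISE we estimate each $\mu_j$ by least squares. Fix $j\le J$, and write $g=g_j$, $\delta=\delta_j$ and $\rho=\delta^\zeta/\varepsilon$.

We use the following bound (Györfi et al. 2002, Theorem 7.1). Suppose that $n$ design points are independent and uniform, and that the responses and all members of a fixed finite class $\mathcal G$ are bounded by $\Lambda$. Then the least squares estimate over $\mathcal G$ satisfies
$$\mathbb E\|\hat\mu_j-\mu_j\|_2^2\le2\min_{G\in\mathcal G}\|G-\mu_j\|_2^2+C\Lambda^2\frac{1+\log|\mathcal G|}{n}. \tag{8}$$
Here $\Lambda=C\delta^\zeta$, and we truncate members of $\mathcal G$ at this level. If every possible $\mu_j$ is within $C\varepsilon$ of $\mathcal G$ in $L^2$, then $\lceil\rho^2(1+\log|\mathcal G|)\rceil$ runs suffice. We construct two such nets.

For the first net, fix an integer $q\ge1$ and take cubes of side $h\asymp\min\{(\delta/\rho)^{1/r},\delta\rho^{-1/q}\}$. On each cube replace $X$ by its Taylor polynomial $p$ of degree $r-1$. Then replace $g\circ p$ by its Taylor polynomial of degree $q-1$. By (6) the total error is at most
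$$C\delta^{\zeta-1}h^r+C_q\delta^{\zeta-q}h^q\le C_q\varepsilon.$$
Taking expectations shows that $\mu_j$ is this close to a bounded piecewise polynomial. Rounding its coefficients gives a net with $\log|\mathcal G|\le C_qh^{-d}\log(1/\varepsilon)$.

The second net consists of possible outputs of a CRN estimator. This is a multilevel form of Maurey's sampling argument (see Barron 1993). Use the payoff $g$ and levels $\ell_0,\dots,L$, where $2^{-r\ell_0}\asymp\delta$ and $2^{-rL}\asymp\delta/\rho$. The first term is $g(I_{2^{-\ell_0}}X)$ itself. The term at level $\ell$ is bounded by $C\Lambda_\ell$, where $\Lambda_\ell=\delta^{\zeta-1}2^{-r\ell}$, and the bias is at most $C\varepsilon$. With $M_\ell=\lceil(L+1)\Lambda_\ell^2/\varepsilon^2\rceil$, the MISE is at most $C\varepsilon^2$. Some realization is therefore within $C\varepsilon$ of $\mu_j$.

That realization is a fixed function of at most
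$$C\sum_{\ell=\ell_0}^L2^{d\ell}M_\ell\le C\log^2(1/\varepsilon)\big[\delta^{-d/r}\rho^2+(\rho/\delta)^{d/r}\big]$$
numbers in $[0,1]$. Its Lipschitz constant in these numbers is polynomial in $1/\varepsilon$. Rounding each number to $\mathscr O(\log(1/\varepsilon))$ bits and listing all possibilities gives a net. No simulation is needed to construct it.

The smaller of the two nets satisfies
$$\log|\mathcal G|\le C_q\varepsilon^{-d/q}\log^3(1/\varepsilon)\Big[(\rho/\delta)^{d/r}+\min\{\delta^{-d},\delta^{-d/r}\rho^2\}\Big]. \tag{9}$$
Write $\delta=\varepsilon^{x/\zeta}$ and $\rho=\varepsilon^{x-1}$, with $0\le x\le1$. After multiplication by $\rho^2$, the two terms in brackets have exponents
$$\Big(2+\frac dr\Big)(1-x)+\frac{xd}{\zeta r}
\qquad\text{and}\qquad
2(1-x)+\min\Big\{\frac{xd}\zeta,\ \frac{xd}{\zeta r}+2(1-x)\Big\}.$$
Their maxima occur at an endpoint or at the crossing point $x=2\zeta r/(2\zeta r+d(r-1))$. Both are therefore at most
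$$e^*=\max\Big\{2+\frac dr,\ \frac d{\zeta r},\ \frac{2d(2r-1)}{2\zeta r+d(r-1)}\Big\}. \tag{10}$$
Summing errors and costs over the $\mathscr O(\log(1/\varepsilon))$ pieces changes only logarithms. Since $q$ is arbitrary, $n_2^{\rm ind}(\varepsilon)\le\varepsilon^{-e^*-o(1)}$.

## 4 COMPUTATIONAL COMPLEXITY

**Theorem 1** Under (1) and (2),
$$n_\infty^{\rm crn}(\varepsilon)\asymp
\begin{cases}\varepsilon^{-2},&d<2\zeta r,\\
\varepsilon^{-d/(\zeta r)}\log(1/\varepsilon),&d>2\zeta r,\end{cases}$$
and, if $d/\zeta\ne2+d/r$,
$$n_\infty^{\rm ind}(\varepsilon)\asymp\varepsilon^{-\max\{2+d/r,\ d/\zeta\}}\log(1/\varepsilon).$$
In the two excluded cases of equality, the formulas hold up to a power of $\log(1/\varepsilon)$.

**Theorem 2** Under (1) and (2), with $e^*$ as in (10),
$$n_2^{\rm crn}(\varepsilon)=\varepsilon^{-\max\{2,\ d/(\zeta r)\}+o(1)},\qquad n_2^{\rm ind}(\varepsilon)=\varepsilon^{-e^*+o(1)}.$$

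*Proof of Theorems 1 and 2.* Section 3 gives the upper bounds. Its CRN estimator also has MISE at most $C\varepsilon^2$, since its variance is at most $C\sum_\ell2^{-2\zeta r\ell}/M_\ell$.

For the lower bounds we use three families of simulators. Their states are scalar, with values in $[0,1/2]$; any other coordinates are zero. Divide $[1/2,1]^d$ into $K=(2h)^{-d}$ *cells* of side $h$. The *core* of a cell is the concentric cube of side $h/2$. Let $\psi_k$ be a scaled copy of a fixed smooth bump, with values in $[0,1]$, supported inside cell $k$ and equal to one on its core. We write KL for Kullback–Leibler divergence. Propositions 1 and 2 are in the Appendix.

In the first two families each cell is *active* or *inactive*, and there are known numbers $b,\Delta>0$ such that
$$\mu\le b-\Delta\ \text{ outside the interiors of active cells},\qquad
\mu\ge b+\Delta\ \text{ somewhere in each active cell}. \tag{11}$$
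If $\Delta>\varepsilon$, an estimate with uniform error $\varepsilon$ identifies the active cells.

**Family 1: CRN.** Let $f(y)=y^\zeta$ and $X=ch^r\sum_k\xi_k\psi_k$. The $\xi_k$ are independent Bernoulli variables, with mean $1/2$ in inactive cells and $1/2+t$ in active cells, where $t\le1/4$. For small $c$, (2) holds. Property (11) holds with
$$b=\tfrac12(1+t)(ch^r)^\zeta,\qquad \Delta=\tfrac12t(ch^r)^\zeta.$$
A run reveals at most one variable $\xi_k(\omega_i)$, and repeating the pair $(k,i)$ reveals nothing new. Propositions 1 and 2 thus apply with $\iota=Ct^2$.

With $K=1$ and $t\asymp\varepsilon$, Proposition 1(a) gives $n\ge c\varepsilon^{-2}$. With $t=1/4$ and $h^{\zeta r}\asymp\varepsilon$, Proposition 1(b) gives $n\ge c\varepsilon^{-d/(\zeta r)}\log(1/\varepsilon)$.

On each core $\mu=b\pm\Delta$. Classify a cell by comparing the average of $\hat\mu$ over its core with $b$. Each mistake contributes at least $\Delta^2(h/2)^d$ to the integrated squared error. By Proposition 2, the worst-case MISE is at least $c\Delta^2$ unless $n\ge cK/t^2$. The same two choices prove the CRN lower bound in Theorem 2.

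**An oscillating payoff.** The other two families have the form $X=1/4+c\cos\Phi$, where $\Phi$ is a random phase. We allow the procedure to observe $\Phi$ modulo $2\pi$, which can only help it. Let $N$ be a positive multiple of 8, and define
$$f(1/4+c\cos\phi)=c'N^{-\zeta}(1-\cos N\phi)\qquad\text{for }\phi\in[\pi/4,3\pi/4],$$
with $f=0$ elsewhere. This function is bounded by $2c'N^{-\zeta}$ and has Lipschitz constant at most $Cc'N^{1-\zeta}$. Hence (1) holds for small $c'$, uniformly in $N$.

The law of $\Phi$ will be invariant under rotation by $2\pi/N$. It is then determined by the law of $N\Phi$ modulo $2\pi$. The arcs $\pm[\pi/4,3\pi/4]$ consist of $N/2$ complete periods, so
$$\mu(\theta)=\mu_0\,\mathbb E[1-\cos N\Phi(\theta)],\qquad\mu_0=c'N^{-\zeta}/2. \tag{12}$$

Let $W$ be uniform on the circle and $|\tau|\le1/2$. The map $w\mapsto w+\tau\sin w$ is a diffeomorphism of the circle. The density $q_\tau$ of $W+\tau\sin W$, relative to the uniform law, satisfies $q_\tau\ge2/3$ and $|q_\tau-1|\le2|\tau|$. Put $\beta(\tau)=-\mathbb Ee^{i(W+\tau\sin W)}$. Replacing $W$ by $-W$ and by $W+\pi$ shows that $\beta$ is real and odd. Taylor's theorem gives
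$$\beta(t)\ge t/2-t^2/4\ge t/4\qquad(0\le t\le1/2). \tag{13}$$
Below, $0<t\le1/2$ and $h^r\asymp t/N$. The derivatives of $(t/N)\psi_k$ up to order $r$ are then bounded, which will give (2) for small $c$.

**Family 2: independent runs, uniform error.** Let $Z$ be uniform on the circle, and let $A$ be independent of it and uniform on $[-1,1]^d$. Each active cell has a hidden point $u_k$, with uniform prior on its core. Put
$$\Phi(\theta)=Z+A\cdot\theta+\frac tN\sum_{k\text{ active}}\psi_k(\theta)\sin\big(N(Z+A\cdot u_k)\big).$$
The paths bunch together at $u_k$, but their different slopes erase the bunching at distances much greater than $1/N$. This is the mechanism of the plasma echo (Gould, O'Neil, and Malmberg 1967).

Outside the interiors of active cells, $\Phi$ is uniform and $\mu=\mu_0$. In an active cell, $W=N(Z+A\cdot u_k)$ is uniform modulo $2\pi$ and independent of $A$, and
$$N\Phi(\theta)=W+\tau\sin W+NA\cdot(\theta-u_k),\qquad\tau=t\psi_k(\theta).$$
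By (12) and (13), $\mu(u_k)\ge\mu_0(1+t/4)$. Thus (11) holds with $\Delta=\mu_0t/8$ and $b=\mu_0+\Delta$.

The density $p$ of $N\Phi(\theta)$ is an average of translates of $q_\tau$, so $p\ge2/3$. With $\operatorname{sinc}x=(\sin x)/x$, its Fourier coefficients are
$$\hat p(j)=\hat q_\tau(j)\prod_{i=1}^d\operatorname{sinc}\big(jN(\theta_i-u_{k,i})\big).$$
Bounding KL by the chi-square divergence and using Parseval's identity gives
$$\mathrm{KL}(\text{uniform}\,\|\,p)\le\frac32\sum_{j\ne0}|\hat p(j)|^2
\le6t^2\prod_{i=1}^d\min\big\{1,\ (N|\theta_i-u_{k,i}|)^{-2}\big\}.$$
The average of each factor over $u_{k,i}$ is at most $\min\{1,8/(Nh)\}$. Proposition 1 therefore applies with $\iota=Ct^2\min\{1,(Nh)^{-d}\}$, and gives
$$n\ge c\,t^{-2}\max\{h^{-d},N^d\}\log K.$$
We need $\Delta\asymp tN^{-\zeta}$ to exceed $\varepsilon$. Taking $N=8$ and $t\asymp\varepsilon$ gives $n\ge c\varepsilon^{-2-d/r}\log(1/\varepsilon)$. Taking $t=1/2$ and $N\asymp\varepsilon^{-1/\zeta}$ gives $n\ge c\varepsilon^{-d/\zeta}\log(1/\varepsilon)$. This proves Theorem 1.

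**Family 3: independent runs, MISE.** Choose an integer $1\le s\le\lceil Nh\rceil$. Let $A$ now be uniform on the $S=s^d$ points of $\frac{4\pi}{Nh}\{0,\dots,s-1\}^d$, so that $\|A\|\le4\pi$. Assign a sign $\sigma_{k,v}$ to every cell $k$ and slope $v$, and put
$$\Phi(\theta)=Z+A\cdot\theta+\frac tN\sum_k\sigma_{k,A}\,\psi_k(\theta)\sin(NZ).$$
On the core of cell $k$, (12) gives
$$\mu(\theta)-\mu_0=\frac{\mu_0\beta(t)}S\sum_v\sigma_{k,v}\cos(Nv\cdot\theta).$$
These cosines are orthogonal on the core, with squared norms at least $(h/2)^d/2$. Guess each sign from the corresponding coefficient of $\hat\mu-\mu_0$. By Bessel's inequality, each wrong guess contributes at least $ct^2N^{-2\zeta}S^{-2}h^d$ to the integrated squared error.

Reversing one sign affects only runs in its cell. It changes their density by at most $4t/S$, and all densities are at least $2/3$. Proposition 2 applies with $\iota=Ct^2/S^2$. Hence the worst-case MISE is at least $ct^2N^{-2\zeta}/S$ unless $n\ge cKS^2/t^2$. Recalling that $K\asymp(N/t)^{d/r}$, we make three choices.

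- With $S=1$, $N=8$ and $t\asymp\varepsilon$, we get $n\ge c\varepsilon^{-2-d/r}$.
- With $S=1$, $t=1/2$ and $N\asymp\varepsilon^{-1/\zeta}$, we get $n\ge c\varepsilon^{-d/(\zeta r)}$.
- With $t=1/2$ and $s=\lceil Nh\rceil$, we have $S\asymp N^{d(1-1/r)}$. Choosing $N^{-\zeta-d(1-1/r)/2}\asymp\varepsilon$ gives $n\ge cN^{d(2-1/r)}$.

These are the three exponents in (10). □

The exponents of Theorem 1 also apply to estimating the single number $\max_\theta\mu(\theta)$. By (11), such an estimate reveals whether any cell is active, so Proposition 1(a) gives the same lower bounds without the logarithm.

In Example 1, CRN attains either target with $\mathscr O(\varepsilon^{-2})$ runs. Independent procedures need $\varepsilon^{-38/11+o(1)}$ runs for MISE and order $\varepsilon^{-10}\log(1/\varepsilon)$ runs for uniform error.

## 5 A PROCEDURE FOR STOCHASTIC CONTROL

Now let $\theta\in\Theta$ be the state of a controlled system with finitely many actions and discount factor $\gamma\in(0,1)$. Action $a$ earns a known reward $R_a(\theta)\in[-1,1]$ satisfying (1). It moves the system to $X_a(\theta,\omega)\in\Theta$, where $X_a$ satisfies (2). One run simulates one transition from a chosen state and action. We assume that, for a known $\lambda\in(0,1/\gamma)$,
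$$\mathbb E\|X_a(\theta)-X_a(\theta')\|^\zeta\le\lambda\|\theta-\theta'\|^\zeta. \tag{14}$$

Let $V^*$ be the optimal value function and $Q^*(\theta,a)=R_a(\theta)+\gamma\mathbb E[V^*(X_a(\theta))]$. Put $H=1/(1-\gamma\lambda)$. Since $1+\gamma\lambda H=H$, the Bellman operator preserves the closed set of functions with $\zeta$-Hölder constant at most $H$. Its fixed point $V^*$ lies in this set.

Multilevel estimators use negative weights, so an estimated Bellman operator need not be a contraction. We therefore use new streams at each iteration and restore the Hölder bound afterward. Accuracy increases geometrically, as in the multigrid method of Chow and Tsitsiklis (1991). The steps are these:

1. **Initialization**
   Set $t=0$, $V_0=0$ and $\eta=\varepsilon(1-\gamma)^2/(24H)$. Let $T$ be the least integer with $\gamma^T\le\eta$.
2. **Metamodeling**
   For each action, use new streams to construct an estimate $\hat\mu_a$ of $\mathbb E[V_t(X_a(\cdot))]$ with expected uniform error at most $H\eta_t$, where $\eta_t=\eta\gamma^{-(T-t)/2}$. To do so, apply the first or second estimator of Section 3 to the payoff $(V_t-V_t(0))/H$.
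3. **Bellman Step**
   Set $\hat Q_t(\theta,a)=R_a(\theta)+\gamma\hat\mu_a(\theta)$.
4. **Regularization**
   Set $V_{t+1}(\theta)=\inf_{\theta'}\{\max_a\hat Q_t(\theta',a)+H\|\theta-\theta'\|^\zeta\}$.
5. **Termination**
   If $t<T$, increase $t$ and return to step 2. Otherwise report $V_{T+1}$ and a policy that maximizes $\hat Q_T$.

The experiment design depends neither on the rewards nor on the iterates, so all runs can be made in advance.

**Theorem 3** Fix $d,r,\zeta,B,\gamma,\lambda$ and a number of actions that is at least two. Consider returning, with probability at least $3/4$ for every control problem above, a deterministic stationary policy whose value is within $\varepsilon$ of $V^*$ at every state. The least number of runs obeys the bounds of Theorem 1, both with and without CRN. The same holds for estimating $V^*$ with uniform error $\varepsilon$.

*Proof.* The map in step 4 produces functions with Hölder constant at most $H$. It is nonexpansive in the uniform norm and fixes $V^*$. Since $V_t$ is independent of the new streams,
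$$\mathbb E\|V_{t+1}-V^*\|_\infty\le\mathbb E\|\hat Q_t-Q^*\|_\infty\le\gamma\,\mathbb E\|V_t-V^*\|_\infty+H\eta_t.$$
Iterating gives
$$\mathbb E\|\hat Q_T-Q^*\|_\infty\le\frac{\eta}{1-\gamma}+\frac{H\eta}{1-\sqrt\gamma}\le\frac{3H\eta}{1-\gamma}=\frac{\varepsilon(1-\gamma)}8.$$
A greedy policy loses at most $2\|\hat Q_T-Q^*\|_\infty/(1-\gamma)$ at each state (Singh and Yee 1994). Markov's inequality now gives both guarantees. Going backward from iteration $T$, the cost bounds (5) and (7) decrease geometrically until they are constant. Since $T=\mathscr O(\log(1/\varepsilon))$, the total has the order of the last iteration's bound.

For the lower bounds, take $f$, $X$ and $b$ from Family 1 or 2, with $c$ small enough for (14). The action *stop* earns $f(\theta_1)$ and moves to the origin. The action *continue* earns $f(\theta_1)-\gamma b$ and moves to $(X(\theta,\omega),0,\dots,0)$. Any further actions duplicate *stop*.

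Every next state has first coordinate at most $1/2$, so $\mu<b$ there by (11). Substitution in the Bellman equation shows that
$$V^*(\theta)=f(\theta_1)+\gamma\max\{\mu(\theta)-b,0\},\qquad
Q^*(\theta,\text{continue})-Q^*(\theta,\text{stop})=\gamma(\mu(\theta)-b).$$
Choose the parameters so that $\gamma\Delta>2\varepsilon$. An $\varepsilon$-optimal policy must stop throughout each inactive cell and continue somewhere in each active cell. Such a policy identifies the active cells, and so does an $\varepsilon$-accurate estimate of $V^*$. The lower bounds of Section 4 follow. □

## 6 A CALL OPTION IN HIGH DIMENSION

So far the constants have depended on $d$, and the hardest payoffs have depended on $\varepsilon$. A large gap also occurs for one familiar payoff, with absolute constants.

In this section $\Theta$ is the Euclidean unit ball. Let $X(\theta,\omega)=A(\omega)\cdot\theta$ be the gain of a portfolio with weights $\theta$, and let $f(y)=\max\{y,0\}$. The law of $A$ is unknown, subject to $\mathbb E(A\cdot\theta)^2\le2$ on $\Theta$. A run returns the scalar $X(\theta,\omega_i)$.

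**Theorem 4** In this model, $d\lceil512d/\varepsilon^2\rceil$ runs with CRN give uniform error $\varepsilon$ with probability at least $3/4$. There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every independent procedure with this guarantee needs at least $\frac16\exp(c\min\{d,1/\varepsilon\})$ runs.

*Proof.* With CRN, $d$ runs reveal $A(\omega_i)$. Average the payoffs of $M$ such vectors. Symmetrization and the contraction inequality (Boucheron, Lugosi, and Massart 2013, Chapter 11) bound the expected uniform error by
$$4\,\mathbb E\Big\|\frac1M\sum_{i=1}^M\sigma_iA(\omega_i)\Big\|_2\le4\sqrt{2d/M},$$
where the $\sigma_i$ are independent random signs. Markov's inequality proves the first claim.

For the second claim we use a hidden direction, as in Diakonikolas, Kane, and Stewart (2017). Under the null law, $A$ is standard normal. Under the alternative indexed by a unit vector $u$, its density is multiplied by
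$$1+\tfrac14\big(\cos(\xi A\cdot u)-e^{-\xi^2/2}\big)\in[\tfrac12,\tfrac54].$$
Both laws satisfy the moment condition. If $\phi$ is the standard normal density, two integrations by parts give
$$\int_0^\infty z\phi(z)\cos(\xi z)\,dz=-(\phi(0)+o(1))\,\xi^{-2}\qquad(\xi\to\infty).$$
Thus the two values of $\mu(u)$ differ by more than $2\varepsilon$ when $\xi^2=c_1/\varepsilon$, for a small absolute $c_1$ and small $\varepsilon$.

A run at $\theta\ne0$ reveals $z=A\cdot\theta/\|\theta\|_2$. With $v=u\cdot\theta/\|\theta\|_2$, its likelihood ratio is
$$1+\tfrac14\big(e^{-\xi^2(1-v^2)/2}\cos(\xi vz)-e^{-\xi^2/2}\big).$$
The chi-square bound shows that the run contributes at most $e^{-\xi^2(1-v^2)}$ to the divergence of the null from the alternative. For uniform $u$, the spherical cap bound gives $\mathbb P(|v|>1/2)\le2e^{-d/8}$ (Ball 1997, Lemma 2.2). Proposition 1(a), with $K=1$ and $\iota=e^{-3\xi^2/4}+2e^{-d/8}$, completes the proof. □

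At accuracy $\varepsilon=1/d$, the cost is therefore polynomial in $d$ with CRN and exponential in $d$ without it.

## Appendix

The following propositions adapt standard testing arguments (Tsybakov 2009, Chapter 2) to sequential designs. There are $K$ cells, each with an unknown label. A query chooses a cell and a point. It returns a fresh observation whose law depends only on that choice and on that cell's label. For each choice, the possible laws are mutually absolutely continuous. A procedure makes at most $n$ queries, of which $n_k$ are in cell $k$. Its transcript includes its internal randomness.

**Proposition 1** Suppose each cell is either inactive or active with a parameter $u$. Suppose there is a prior on $u$ in each cell such that every query satisfies $\mathbb E_u\mathrm{KL}(P^{\rm inactive}\|P^u)\le\iota$.

(a) Deciding whether any cell is active, with probability at least $3/4$ for all labels, requires $n\ge K/(2\iota)$.

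(b) Identifying all active cells with that probability requires $n\ge cK\log K/\iota$ when $K\ge K_0$. The constants $c$ and $K_0$ are absolute.

*Proof.* For (a), compare no active cell with one uniformly chosen active cell. By convexity and the chain rule, the divergence between the transcript laws is at most $n\iota/K$. Their total variation distance is at least $1/2$, so Pinsker's inequality gives $n\iota/K\ge1/2$.

For (b), make the labels independent, with each cell active with probability $1/2$. The likelihood factors over cells, so the labels remain independent given the transcript. Let $\pi_k$ be the posterior probability that cell $k$ is active, and let $e_k=\min\{\pi_k,1-\pi_k\}$. Then
$$\tfrac34\le\mathbb E\prod_k(1-e_k)\le\mathbb E\exp\Big(-\sum_ke_k\Big).$$
It follows that $\sum_ke_k\le1$ with probability at least $0.6$.

Put $p=16/K$. On that event at least $15K/16$ cells have $e_k\le p$, so the average of $\mathbb P(e_k\le p)$ over $k$ is at least $0.56$. Markov's inequality gives $\mathbb P(\pi_k\ge1-p)\le0.51$ for large $K$. The events $G_k=\{\pi_k\le p\}$ therefore have average probability at least $0.05$. Moreover,
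$$\mathbb P(G_k\mid k\text{ active})\le2p,\qquad\mathbb P(G_k\mid k\text{ inactive})\ge\mathbb P(G_k).$$

Let $\mathcal D_k$ be the divergence of the transcript law given that $k$ is inactive from its law given that $k$ is active. Data processing gives $\mathcal D_k\ge\mathbb P(G_k)\log(1/(2p))-\log2$. Convexity and the chain rule give
$$\mathcal D_k\le\iota\,\mathbb E[n_k\mid k\text{ inactive}]\le2\iota\,\mathbb En_k.$$
Summing over $k$ yields $2\iota n\ge K\big(0.05\log(K/32)-\log2\big)$. □

**Proposition 2** Suppose each label consists of $S$ signs, and reversing one sign changes the law of any query in its cell by divergence at most $\iota$. If the signs are independent and uniform and $n\le K/(2\iota)$, every procedure guesses at least a quarter of them wrongly in expectation.

*Proof.* Reversing a sign in cell $k$ changes the transcript law by divergence at most $\iota\,\mathbb En_k$. The average over sign vectors and positions is at most $\iota n/K\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The average error probability is therefore at least $(1-1/2)/2$. □
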